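# Necessary and Sufficient Conditions for Identifying Micro Direct Effects in Summary Causal Graphs by the Do-Calculus

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine when the do-calculus identifies a controlled or a natural micro direct effect from a summary causal graph, in the sense that one derivation is valid in every compatible full-time graph. Ferreira and Assaad gave sufficient conditions for both effects. We give conditions that are necessary and sufficient for every summary causal graph, with arbitrary cycles and hidden confounding. They rest on a single graphical operation, which exchanges two strongly connected components. We show that deciding identifiability of the controlled effect is PSPACE-hard, even when all cycles have length two. On two classes of graphs, which contain all graphs covered by the earlier theorems, the conditions reduce to polynomial-time tests. When these tests fail, we construct two models with the same positive observational distribution and different average direct effects.

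## 1 Introduction

Many questions in epidemiology concern the part of an effect that bypasses intermediate variables. One may ask, for example, whether air pollution triggers asthma attacks other than through airway inflammation. Without parametric assumptions, such questions are expressed by the controlled and the natural direct effect (Robins and Greenland, 1992; Pearl, 2001).

In longitudinal studies, experts can often say which time series influence each other, but not at which lags. A summary causal graph (SCG) records this knowledge. It has one vertex per series, may contain cycles, and stands for many full-time graphs. Effects between individual time points are called micro effects.

Ferreira and Assaad (2024b) asked when one sequence of do-calculus rules identifies a micro direct effect in all of these graphs. Their Theorem 9 identifies the controlled effect when the response lies on no cycle with another vertex and is confounded with none of its ancestors. Their Theorem 12 identifies the natural effect under three further conditions. Their only converse concerns the controlled effect, excludes hidden confounding, and is limited to adjustment. They left necessary and sufficient conditions for both effects open.

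We make three contributions. First, we answer this question for all SCGs and both effects (Theorems 6 and 11). Second, we prove that the problem is PSPACE-hard for the controlled effect (Theorem 8), although it is polynomial for a fully specified graph. Third, we give closed forms of the criteria (Propositions 7, 12 and 13). In the classes of Propositions 7 and 12, failure of the criterion rules out identification by any method. Outside these classes, our necessity statements concern derivations only.

Section 2 discusses earlier work and Section 3 sets up the problem. Sections 4 and 5 treat the controlled and the natural effect. Section 6 gives an example and Section 7 concludes. The proofs are in the appendix.

## 2 Related works

For a fully specified acyclic graph, identification rests on the district factorization of Tian and Pearl (2002), and the do-calculus is complete (Shpitser and Pearl, 2006; Huang and Valtorta, 2006). The obstructions are hedges, which reduce to C-trees for controlled direct effects. Natural effects can also be obstructed by recanting districts (Shpitser, 2013). For models with feedback, Forré and Mooij (2019) gave a sound algorithm that treats each cycle as confounded.

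For macro effects, Anand et al. (2023) extended the do-calculus to acyclic cluster graphs. Ferreira and Assaad (2025) and Yvernes et al. (2025c) allowed cycles and characterized when a single rule holds in all compatible graphs. We characterize what an arbitrary sequence of such rules can reach.

For micro effects, Ferreira and Assaad (2024a) treated linear direct effects without hidden confounding. Assaad et al. (2024) and Yvernes et al. (2025a) studied adjustment for total effects, and Assaad (2024) gave a front-door criterion.

Yvernes et al. (2025b) call the notion used here identifiability by common do-calculus. For general collections of graphs, it is more demanding than the existence of a common formula; see the discussion in Tikka (2026). We formalize derivations with the rules of Tikka et al. (2021), which Tikka (2026) also uses to check a given derivation across graphs.

## 3 Preliminaries

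Consider a directed mixed graph, possibly cyclic, and vertex sets $A\subseteq S$. We write $\mathrm{An}(A,S)$ for the vertices with a directed path to $A$ inside $S$, and $\mathrm{Dis}(A,S)$ for those with a bidirected path to $A$ inside $S$. Both sets contain $A$. The set $A$ is *ancestral in* $S$ if $\mathrm{An}(A,S)=A$. A set is *c-connected* if any two of its vertices are joined by a bidirected path inside it. A *block* is a strongly connected component of the whole graph, possibly a single vertex. A block $K$ is a *sink of* $S$ if $K\subseteq S$ and $K$ has no child in $S\setminus K$.

We consider a structural causal model on finite-valued variables $\mathbb V=\{Z_s\}$, where $Z$ ranges over $d$ time series and $t_0\le s\le t_{max}$. Each variable is a function of independent exogenous variables and of other variables that are simultaneous or at most $\gamma_{max}\ge1$ steps earlier. As usual, a function may be constant in some of its arguments.

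The full-time acyclic directed mixed graph (FT-ADMG) has an edge $v\to w$ when $v$ is an argument of $w$, and an edge $v\leftrightarrow w$ when they share an exogenous argument. Bidirected edges span at most $\delta$ steps, where $\gamma_{max}\le\delta\le\infty$. The observational distribution is positive. Stationarity is not assumed.

**Definition 1 (SCG and unrolled graph).** An FT-ADMG is *compatible* with the SCG $\mathcal G^s$ if erasing the time indices of its edges gives the edges of $\mathcal G^s$. The *unrolled graph* $\mathcal U$ has vertex set $\mathbb V$. For distinct vertices $Z_r$ and $Z'_s$, it contains

- $Z_r\to Z'_s$ if $Z\to Z'$ is in $\mathcal G^s$ and $0\le s-r\le\gamma_{max}$;
- $Z_r\leftrightarrow Z'_s$ if $Z\leftrightarrow Z'$ is in $\mathcal G^s$ and $|s-r|\le\delta$.

**Property 2.** *Every compatible FT-ADMG is a subgraph of $\mathcal U$. Every acyclic subgraph of $\mathcal U$ is contained in a compatible FT-ADMG.*

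For the second statement, add all edges of $\mathcal U$ of lag one.

Fix a response $Y_t$ with $t-\gamma_{max}>t_0$. Its *possible parents* $PP(Y_t)$ are its parents in $\mathcal U$. Fix a treatment $X_{t-\gamma}\in PP(Y_t)$, and let $\mathbb A$ be the set of ancestors of $Y$ in $\mathcal G^s$.

**Definition 3 (Average micro direct effects).** For a value $z$ of $PP(Y_t)\setminus\{X_{t-\gamma}\}$, the controlled effect is
$$CDE=E(Y_t\mid do(x',z))-E(Y_t\mid do(x,z)).$$
In the *mixed regime* $P^*=P^*_{x,x'}$, the argument $X_{t-\gamma}$ is set to $x'$ in the function of $Y_t$ and to $x$ in all other functions. The natural effect is
$$NDE=E^*_{x,x'}(Y_t)-E^*_{x,x}(Y_t).$$

These are the effects of Ferreira and Assaad (2024b). Indeed, intervening on non-parents does not change the first, and in the mixed regime the other parents of $Y_t$ take their values under $do(x)$.

A *term* is an expression $P(A\mid B,do(C))$ with $A,B,C$ disjoint. We use the rules of Pearl (1995) in their equivalent form with intervention indicators (Tikka et al., 2021). Delete $C$ from the graph and give each $e\in E$ a new parent $F_e$. With $\perp$ denoting d-separation in the resulting graph, the rules are
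$$
\begin{aligned}
\textbf{R1: }&P(A\mid B,E,do(C))=P(A\mid B,do(C))&&\text{if }A\perp E\mid B,\\
\textbf{R2: }&P(A\mid B,do(C,E))=P(A\mid B,E,do(C))&&\text{if }A\perp F_E\mid B,E,\\
\textbf{R3: }&P(A\mid B,do(C,E))=P(A\mid B,do(C))&&\text{if }A\perp F_E\mid B.
\end{aligned}
$$

**Definition 4 (Identifiability).** The *derivable* terms form the smallest family that contains $P(\mathbb V)$ and has the following two properties.

1. If the premise of an instance of R1–R3 holds in every compatible FT-ADMG and one side is derivable, then so is the other.
2. $P(A,A'\mid B,do(C))$ is derivable if and only if both $P(A\mid A',B,do(C))$ and $P(A'\mid B,do(C))$ are.

The controlled effect is *identifiable* if $P(Y_t\mid do(PP(Y_t)))$ is derivable.

The second property comprises marginalization, conditioning and the product rule. We call it the *chain rule*.

We call an effect *ambiguous* if two models with compatible FT-ADMGs have the same positive observational distribution and different values of the average effect. No method can recover an ambiguous effect. In particular, it is not identifiable.

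## 4 Identifying Controlled Micro Direct Effects in SCGs

There are two difficulties. A confounded ancestor of $Y$ can sometimes be averaged out, but only after other variables have been handled. Moreover, a cycle cannot be treated as one confounded vertex, because different vertices of the cycle may belong to different districts. The next definition deals with both.

**Definition 5 (Factors and exchanges).** Let $\mathcal H$ be a directed mixed graph, with self-loops ignored. If the block $K$ is a sink of $S$, the *factor* $[K,S]$ is the pair $(K,\mathrm{Dis}(K,S))$. Its second entry is its *tail*. A factor is *initial* if it can be written with $S$ ancestral in $\mathcal H$.

If $K$ and $L$ are distinct sinks of a set $S$, the *exchange* of $K$ and $L$ in $S$ is the inference
$$[K,S\setminus L],\ [L,S]\quad\Longrightarrow\quad[L,S\setminus K],\ [K,S].$$
We write $\mathcal R(\mathcal H)$ for the closure of the initial factors under exchanges.

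Different sets $S$ can give the same factor. For $\mathcal H=\mathcal G^s$, the factor $[K,S]$ stands for the law $q[K,S]$ of the histories of $K$ up to time $t$, given those of $S\setminus K$, when all other histories are set by intervention. Initial factors are observational conditionals, and an exchange is Bayes' rule:
$$q[L,S\setminus K]=\sum_K q[K,S\setminus L]\,q[L,S],\qquad q[K,S]=\frac{q[K,S\setminus L]\,q[L,S]}{q[L,S\setminus K]}.\tag{1}$$
This is the arc reversal of Shachter (1986), applied to block versions of the factors of Tian and Pearl (2002). The following theorem shows that no derivation can do better.

**Theorem 6.** *For any SCG $\mathcal G^s$, the controlled direct effect of $X_{t-\gamma}$ on $Y_t$ is identifiable if and only if*

1. *$\{Y\}$ is a block of $\mathcal G^s$,*
2. *$\mathcal G^s$ does not contain both $Y\to Y$ and $Y\leftrightarrow Y$, and*
3. *$[\{Y\},\{Y\}]\in\mathcal R(\mathcal G^s)$.*

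*In that case, (1) computes $q[\{Y\},\{Y\}]$. One obtains $P(Y_t\mid do(PP(Y_t)))$ from it by summing out the earlier values of $Y$ if $Y\to Y$ is absent, and by conditioning on them otherwise.*

The criterion depends neither on the lags nor on the length of the series. Theorem 9 of Ferreira and Assaad (2024b) is the case where $[\{Y\},\{Y\}]$ is initial and $Y\leftrightarrow Y$ is absent.

For illustration, take the SCG $Y\leftrightarrow Z\rightleftarrows Z'\to X\to Y$ with $Z'\leftrightarrow X$, and let $K=\{Z,Z'\}$. The factors $[K,K]$ and $[\{Y\},K\cup\{Y\}]=(\{Y\},\{Y,Z\})$ are initial. One exchange gives $[\{Y\},\{Y\}]$, so the effect is identifiable. The earlier theorem does not apply here, and treating the cycle as confounded would turn the whole graph into a hedge.

In many SCGs, the criterion reduces to the absence of a C-tree in the sense of Shpitser and Pearl (2006).

**Proposition 7.** *Suppose that every block meeting $\mathrm{Dis}(Y,\mathbb A)$ is c-connected. The controlled effect is identifiable if and only if Condition 2 of Theorem 6 holds and there is no c-connected set $H\supsetneq\{Y\}$ with $\mathrm{An}(Y,H)=H$. Otherwise it is ambiguous.*

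The hypothesis holds whenever all cycles are self-loops, and whenever the earlier theorem applies. To run the test, iterate $S\mapsto\mathrm{An}(Y,\mathrm{Dis}(Y,S))$ from $S=\mathbb A$ and check whether it ends at $\{Y\}$. The general case is much harder.

**Theorem 8.** *Identifiability of the controlled effect can be decided in time $2^d\,\mathrm{poly}(d)$. The problem is PSPACE-hard, even for SCGs in which every directed cycle has length two.*

Hence, unless NP = PSPACE, non-identifiability in general SCGs cannot be characterized by hedges, or by any other obstruction that has polynomial size and can be checked in polynomial time.

## 5 Identifying Natural Micro Direct Effects in SCGs

The do-calculus does not itself refer to the mixed regime, so one more rule is needed. Following Robins and Richardson (2010) and Malinsky et al. (2019), split $X_{t-\gamma}$ into two parentless, unconfounded copies. One keeps the edge into $Y_t$, if present, and the other keeps the remaining outgoing edges. A mixed term that does not depend on one of the copies is an ordinary interventional term.

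**Definition 9 (Identifiability of the natural effect).** A mixed term $P^*(A\mid B,do(C))$ is *transferable* if

- $P(A\mid B,do(C,X_{t-\gamma}))$ is derivable, and
- one fixed copy is d-separated from $A$ by $B$ in every compatible FT-ADMG, after $C$ and the other copy are deleted.

The *derivable* mixed terms are obtained from the transferable ones by the two rules of Definition 4, with $X_{t-\gamma}$ deleted from the graphs. The natural effect is *identifiable* if $P^*(Y_t)$ is derivable.

The reduction in Lemma 11 of Ferreira and Assaad (2024b) is a derivation of this kind. Null conditioning events in the mixed regime are harmless: small independent noise on each variable removes them, and the final formula passes to the limit.

**Definition 10 (Building a set).** Let $W_0\subseteq W$. A family $\mathcal F$ of factors *builds $W$ from $W_0$* if $W\setminus W_0$ is a union of blocks that can be ordered $K_1,\dots,K_m$ so that each $[K_i,W_0\cup K_1\cup\dots\cup K_i]$ is a factor in $\mathcal F$. If $W_0=\emptyset$, we say that $\mathcal F$ *builds* $W$.

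Let $\mathcal H_\gamma$ be the subgraph of $\mathcal U$ induced by those of the times $t-\gamma-1$, $t-\gamma$, $t-\gamma+1$, $t$ that do not exceed $t$. It has at most $4d$ vertices. Call a factor *one-sided* if its tail avoids $X_{t-\gamma}$ and does not contain both $Y_t$ and another child of $X_{t-\gamma}$.

**Theorem 11.** *For any SCG, let $\mathcal R^*$ be the closure under exchanges of the one-sided factors in $\mathcal R(\mathcal H_\gamma)$. Let $W^*$ be the set of ancestors of $Y_t$ in $\mathcal H_\gamma$ with $X_{t-\gamma}$ deleted. The natural direct effect of $X_{t-\gamma}$ on $Y_t$ is identifiable if and only if $\mathcal R^*$ builds $W^*$.*

To obtain a formula, evaluate each one-sided factor at $x'$ if its tail contains $Y_t$, and at $x$ otherwise. Then apply (1), multiply the factors that build $W^*$, and sum out everything except $Y_t$.

The next two propositions state the criterion on the SCG itself. The first is the SCG counterpart of the conditions of Tian and Pearl (2002) and Shpitser (2013).

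**Proposition 12.** *Suppose that $Y$ and every vertex of $\mathrm{Dis}(X,\mathbb A)$ are alone in their blocks. The natural effect is identifiable if and only if*

1. *$\mathrm{Dis}(X,\mathbb A)\setminus\{X\}$ contains no child of $X$,*
2. *$\mathrm{Dis}(Y,\mathbb A)\setminus\{X,Y\}$ contains no child of $X$, and*
3. *if $\gamma\ge1$, neither $X$ nor $Y$ has both a directed self-loop and a bidirected edge to a vertex of $\mathbb A$, itself included.*

*Otherwise it is ambiguous.*

Conditions 1, 2, 4 and 5 of Theorem 12 of Ferreira and Assaad (2024b) say that $X$ and $Y$ are alone in their blocks and have no bidirected edge to $\mathbb A$. They imply the hypothesis and all three conditions above. The remaining condition of that theorem, $PP(X_{t-\gamma})\cap PP(Y_t)=\emptyset$, is therefore not needed for identifiability. Cycles through $X$ or $Y$ can be harmless too.

**Proposition 13.** *Suppose that $\mathcal G^s$ has no bidirected edge. The natural effect is identifiable if and only if*

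1. *$Y$ is the only child of $X$ in the block of $Y$, and*
2. *either $\{X\}$ is a block, or $\gamma=0$ and every directed path from the block of $X$ to $Y$ contains $X$.*

## 6 Real world example

Consider a cohort with repeated measurements of air pollution $X$, airway inflammation $M$, asthma symptoms $Y$ and smoking $Z$. Suppose that the SCG contains $X\to M\to Y$, $X\to Y$, $Z\to M$ and a directed self-loop at each vertex. Unmeasured living conditions add $Z\leftrightarrow Y$. Since $Y$ is confounded with an ancestor, neither earlier theorem applies.

By Proposition 7, the controlled effect is identifiable at every lag. Writing bold letters for histories, one exchange gives
$$q[\{Y\},\{Y\}]=\sum_{\mathbf z}P(\mathbf z)\,P(\mathbf y\mid\mathbf x,\mathbf m,\mathbf z).$$
By Proposition 12, the natural effect is identifiable for $\gamma=0$ and ambiguous for $\gamma\ge1$.

If we add $Z\to Y$, the controlled effect becomes ambiguous, while the natural effect at lag zero remains identifiable. Identifying the controlled effect is thus not a prerequisite for identifying the natural one.

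## 7 Conclusion

We characterized, for all SCGs, the controlled and natural micro direct effects that a common derivation identifies, and showed that the controlled case is PSPACE-hard. Two questions remain. The exact complexity of the controlled case lies between PSPACE and EXPTIME. Also, outside the classes of Propositions 7 and 12, we have not determined which effects without a derivation are ambiguous.

## A Proofs

### A.1 Derivations and exchanges

**Lemma 14.** *Let $\mathcal F$ be closed under exchanges, and let $W_0$ be ancestral in $W$.*

- *(a) If $\mathcal F$ builds $W$ from $W_0$, every topological order of the blocks of $W\setminus W_0$ can be used.*
- *(b) Let $W_1\supseteq W_0$ be ancestral in $W$. Then $\mathcal F$ builds $W$ from $W_0$ if and only if it builds $W_1$ from $W_0$ and $W$ from $W_1$.*
- *(c) Whether $\mathcal F$ builds $W$ from $W_0$ depends only on $N=W\setminus W_0$ and $T=\mathrm{Dis}(N,W)$.*
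- *(d) Suppose that $W$ splits into two unions of blocks with no bidirected edge between them. Then $\mathcal F$ builds $W$ if and only if it builds both parts.*

*Proof.* Two topological orders are linked by transpositions of consecutive blocks with no directed edge between them. Each transposition is an exchange, which gives (a). For (b), each block contained in $W$ lies inside or outside $W_1$, so we may list the blocks of $W_1\setminus W_0$ first. For (c), the $i$-th tail equals $\mathrm{Dis}(K_i,T\setminus\bigcup_{j>i}K_j)$. For (d), restricting a topological order to either part leaves the factors of that part unchanged. ∎

Given disjoint sets $A,B,E$, call a walk from $E$ to $A$ *admissible* if its interior non-colliders lie outside $B$ and its colliders are ancestors of $A\cup B\cup E$. The next lemma is close to results of Ferreira and Assaad (2025) and Yvernes et al. (2025c). We prove the form we need.

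**Lemma 15.** *If a directed mixed graph contains an admissible walk, then $A$ and $E$ are d-connected given $B$ in some acyclic subgraph.*

*Proof.* Every vertex of an admissible walk is an ancestor of $A\cup B\cup E$. Admissibility is therefore preserved by cutting out the part between two occurrences of a vertex: if that vertex becomes a non-collider, it was one at one of the two occurrences. It is also preserved by truncating at an interior vertex of $A\cup E$. So some admissible path has no interior vertex in $A\cup E$.

Let $h(v)$ be the directed distance from $v$ to $A\cup B\cup E$. Among such paths, choose $\pi$ minimizing the sum of $1+h(c)$ over its colliders $c$. For each collider $c$, let $\sigma_c$ be a shortest directed path from $c$ to $A\cup B\cup E$.

Suppose that $\sigma_c$ contains a vertex $w\ne c$ of $\pi\cup A\cup E$, and take the first one. If $w\in\pi$, replace the part of $\pi$ between $c$ and $w$ by $c\to\dots\to w$. Otherwise $w$ is in $A$ or in $E$, and we replace the part between $c$ and the corresponding end of $\pi$. The vertex $c$ and the new interior vertices are now non-colliders with $h>0$. The only possible new collider is $w$, and $h(w)<h(c)$. The new path is admissible and contradicts minimality.

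Thus each $\sigma_c$ ends in $B$ and meets $\pi$ only at $c$. The path $\pi$ is open in the union of $\pi$ and the paths $\sigma_c$. This union is acyclic, because every added edge decreases $h$ and ends outside $\pi$. ∎

For a term $\tau=P(A\mid B,do(C))$ on a graph $\mathcal H$, let $S$ be the complement of $C$, and put
$$W_\tau=\mathrm{An}(A\cup B,S),\qquad N_\tau=W_\tau\setminus\mathrm{An}(B,S),\qquad T_\tau=\mathrm{Dis}(N_\tau,W_\tau).$$
Call $\tau$ *$\mathcal F$-good* if $\mathcal F$ builds $W_\tau$ from $W_\tau\setminus N_\tau$. This holds trivially if $A=\emptyset$.

Every $v\in T_\tau$ has a walk $\omega_\tau(v)$ to $A$, consisting of a bidirected path in $W_\tau$ followed by a directed path in $N_\tau$. We take the bidirected part to be empty when $v\in N_\tau$.

If $\mathcal H$ is an induced subgraph of $\mathcal U$, the *trace* of a term is obtained by erasing all variables outside $\mathcal H$.

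**Lemma 16.** *Let $\mathcal H$ be an induced subgraph of $\mathcal U$, and let $\mathcal F$ be a family of its factors closed under exchanges. Both rules of Definition 4 preserve the property of having an $\mathcal F$-good trace. In particular, every derivable term has an $\mathcal R(\mathcal H)$-good trace.*

*Proof.* For the chain rule, apply Lemma 14(b) to the ancestors of $B$, of $A'\cup B$ and of $A\cup A'\cup B$.

Now take an instance of R1–R3 that is valid in all compatible FT-ADMGs, and pass to traces. By Property 2, its premise holds in every acyclic subgraph of $\mathcal H$. By Lemma 15, no admissible walk joins the two separated sets. By Lemma 14(c), it suffices to show that the two sides $\tau,\tau'$ have the same sets $N$ and $T$. We write $W,N,T$ for $\tau$ and $W',N',T'$ for $\tau'$.

*Rule R1.* Let $\tau=P(A\mid B,do(C))$ and $\tau'=P(A\mid B,E,do(C))$. Then $W\subseteq W'$ and $N'\subseteq N$.

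A vertex $v\in N\setminus N'$ would be an ancestor of some $e\in E$ but not of $B$. The path $e\leftarrow\dots\leftarrow v$ followed by $\omega_\tau(v)$ would then be admissible. The same argument, with $\omega_{\tau'}(v)$, excludes $v\in T'\setminus W$. Hence $N=N'$ and $T'\subseteq W$, so $T=T'$.

*Rules R2 and R3.* Let $B^+=B\cup E$ for R2 and $B^+=B$ for R3. Let $\tau=P(A\mid B^+,do(C))$ and $\tau'=P(A\mid B,do(C,E))$. The premise is $A\perp F_E\mid B^+$, and $W'\subseteq W$.

If $e\in T\cap E$, then $F_e\to e$ followed by $\omega_\tau(e)$ is admissible. So $T$ avoids $E$, which gives $N\subseteq N'$.

Suppose that $v\in N'\setminus N$ or $v\in T\setminus W'$. In the first case, $v$ has a directed path to $B^+$, but none to $B$ that avoids $E$. In the second, it has a directed path to $A\cup B^+$, but none to $A\cup B$ that avoids $E$. In both cases we obtain a directed path from $v\notin E$ to some $e\in E\cap W$ whose other vertices lie outside $B\cup E$. Then
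$$F_e\to e\leftarrow\dots\leftarrow v,$$
followed by $\omega_{\tau'}(v)$ in the first case and by $\omega_\tau(v)$ in the second, is admissible. This is a contradiction. Hence $N=N'$ and $T\subseteq W'$, so $T=T'$.

Finally, the initial factors build the whole vertex set of $\mathcal H$, so the trace of $P(\mathbb V)$ is $\mathcal R(\mathcal H)$-good. ∎

We turn to the converse direction. For $S\subseteq\mathbb V_{\le t}$, write $P_S(A\mid B)=P(A\mid B,do(\mathbb V_{\le t}\setminus S))$. With graphical relations taken in $\mathcal U$, the following two steps are valid in every compatible FT-ADMG.

If $S'$ is ancestral in $S$ and contains $A\cup B$, then R3 gives
$$P_S(A\mid B)=P_{S'}(A\mid B).\tag{2}$$
Indeed, for $e\in S\setminus S'$, no path from $F_e$ to $A$ is directed. Its first collider is a descendant of $e$, and so has no descendant in $B$.

If $N\subseteq S$ has no child in $S\setminus N$ and $T=\mathrm{Dis}(N,S)$, then R2 gives
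$$P_S(N\mid S\setminus N)=P_T(N\mid T\setminus N).\tag{3}$$
Indeed, take an open path from $F_e$, with $e\in S\setminus T$, and stop it at its first vertex in $N$. It visits no time after $t$, since it would have a collider there with no conditioned descendant. All its interior vertices are thus conditioned on, so they are colliders. As $N$ has no child in $S\setminus N$, the path is bidirected from $e$ onwards. This contradicts $e\notin T$.

Both steps also hold for mixed terms, with $\mathbb V_{\le t}\setminus\{X_{t-\gamma}\}$ in place of $\mathbb V_{\le t}$.

**Lemma 17.** *Let $\rho$ map $\mathbb V_{\le t}$ onto the vertices of a graph $\mathcal H$, sending each edge of $\mathcal U$ within $\mathbb V_{\le t}$ to an edge of the same type and direction or to a single vertex. Write $\tilde S=\rho^{-1}(S)$ and $q[K,S]=P_{\tilde S}(\tilde K\mid\tilde S\setminus\tilde K)$.*

- *(a) Derivability of $q[K,S]$ depends only on the factor $[K,S]$. The factors for which it is derivable are closed under exchanges. If they build $W$, then $P_{\tilde W}(\tilde W)$ is derivable. The same holds for mixed terms, on sets whose preimages avoid $X_{t-\gamma}$.*
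- *(b) The term $q[K,S]$ is derivable for every $[K,S]\in\mathcal R(\mathcal H)$.*

*Proof.* Let $T$ be the tail of $[K,S]$. Bidirected paths map to bidirected walks, so $\mathrm{Dis}(\tilde K,\tilde S)=\mathrm{Dis}(\tilde K,\tilde T)$. The first claim follows from (3).

By (2) and the chain rule, the two premises of an exchange are derivable exactly when
$$P_{\tilde S}\big(\tilde K\cup\tilde L\mid\tilde S\setminus(\tilde K\cup\tilde L)\big)$$
is derivable. By symmetry, the same holds for the two conclusions, and the resulting identities are (1). The claim about $W$ follows from (2) and the chain rule, adding one block at a time.

For (b), equation (2) identifies each initial factor with an observational conditional. ∎

### A.2 The controlled effect

**Proof of Theorem 6.** Suppose that the effect is identifiable. Apply Lemma 16 to the time-$t$ slice of $\mathcal U$, which is $\mathcal G^s$ without self-loops. The trace $\tau$ of $P(Y_t\mid do(PP(Y_t)))$ has $W_\tau=N_\tau=\{Y_t\}$. Its goodness gives Conditions 1 and 3.

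If Condition 2 fails, apply the lemma to the subgraph on $\{Y_{t-1},Y_t\}$. No exchange is possible there, and $[\{Y_t\},\{Y_t\}]$ is not initial. So the trace $P(Y_t\mid do(Y_{t-1}))$ is not good, a contradiction.

Conversely, apply Lemma 17 with $\rho(Z_s)=Z$. Conditions 1 and 3 make $P_{\tilde Y}(\tilde Y)$ derivable, where $\tilde Y=\{Y_s:s\le t\}$. If $Y\to Y$ is absent, marginalize and use (2). Otherwise $Y\leftrightarrow Y$ is absent, and we condition and use (3). In both cases we obtain $P_{\{Y_t\}}(Y_t)$. Since $\{Y_t\}$ is ancestral in $\mathbb V_{\le t}\setminus PP(Y_t)$, equation (2) finishes the proof. ∎

Our counterexamples use parity models in the style of Shpitser and Pearl (2006). Let $H\subseteq\mathbb V$ satisfy $\mathrm{An}(Y_t,H)=H$ in $\mathcal U$, and fix a spanning tree of $H$ directed towards $Y_t$. In a *parity model on $H$*, each $v\in H$ is the sum modulo 2 of its tree parents and an input $\xi_v$. Other variables are independent fair bits unless stated otherwise. The inputs and the variables of $H$ determine each other, and $Y_t=\sum_{v\in H}\xi_v$.

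To *switch* a model, replace $Y_t$ by a fresh fair bit whenever its argument $X_{t-\gamma}$ equals 1. Since $Y_t$ has no child in our models, switching preserves acyclicity, positivity, and equality of observational distributions. All the models have compatible FT-ADMGs by Property 2. We take $x=0$ and $x'=1$.

**Proof of Proposition 7.** Suppose that the stated conditions hold. The initial factors build $\mathbb A$. Let $H$ be minimal among the subsets of $\mathbb A$ that contain $Y$ and are built by $\mathcal R(\mathcal G^s)$.

Let $K\not\ni Y$ be a block in $H$. We claim that $\mathrm{Dis}(K,H)\setminus K$ contains a descendant of $K$ in $H$. Otherwise, list the non-descendants of $K$ first, then $K$, then the rest. The tails of the later factors avoid $K$. By Lemma 14(a), $H\setminus K$ is then built, which contradicts minimality.

The block of $Y$ lies in $\mathrm{An}(Y,H)\cap\mathrm{Dis}(Y,H)$ by hypothesis. Proceed backwards along a topological order. By the claim, each other block lies in $\mathrm{An}(Y,H)$ and meets $\mathrm{Dis}(Y,H)$. It is then c-connected, so it lies in $\mathrm{Dis}(Y,H)$. The conditions therefore force $H=\{Y\}$, and Theorem 6 applies.

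Now suppose that a condition fails. Let $H$ be $\{Y_{t-1},Y_t\}$ or the time-$t$ copy of the forbidden set, as appropriate. Put independent fair bits on the edges of a bidirected spanning tree of $H$. Let $\xi_v$ be the sum of the bits on the edges at $v$, and add $\varepsilon\sim\mathrm{Bernoulli}(1/4)$ to $\xi_{Y_t}$.

The inputs other than $\xi_{Y_t}$ are independent and fair. Hence the variables other than $Y_t$ are independent fair bits, and $Y_t=\varepsilon$ is independent of them. Under $do(PP(Y_t))$, however, $Y_t$ is fair.

A second model sets $Y_t=\varepsilon$ and makes all other variables independent fair bits. It has the same observational distribution. After switching, the two controlled effects are $0$ and $1/4$. ∎

### A.3 Hardness

Fix a graph and write $\mathcal R$ for the closure of its initial factors. A block $K$ is *stuck in* $H$ if there is no $S\supseteq H$ with $[K,S]\in\mathcal R$. This holds in particular when $K$ has a child in $H\setminus K$.

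A factor $[K,S]$ *covers* a c-connected set $C$ if $C\subseteq S$ and $C$ meets $K$. This does not depend on the choice of $S$.

**Lemma 18.** *Let $C_1,\dots,C_m$ be c-connected sets with union $H$. Suppose that every block meeting $H$ either meets all the $C_i$ or is stuck in $H$. Then each factor in $\mathcal R$ covers all the $C_i$ or none.*

*Proof.* Suppose that $S$ is ancestral and $[K,S]$ covers some $C_i$. Take a topological order of all blocks that starts with those of $S\setminus K$, followed by $K$. The last block meeting $H$ is not stuck in $H$, so it meets every $C_j$. Since it meets $C_i\subseteq S$, it is $K$. Thus $[K,S]$ covers every $C_j$.

Next, consider an exchange whose premises are in $\mathcal R$ and satisfy the claim, and suppose that a conclusion covers some $C_i$. Then $C_i\subseteq S$ and $C_i$ meets $K\cup L$, so one premise covers it. That premise covers every $C_j$. Hence $H\subseteq S$ and every $C_j$ meets $K\cup L$.

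Since $[K,S]\in\mathcal R$, the block $K$ is not stuck in $H$, so it meets all the $C_j$ or none. In the first case, $[K,S]$ covers all of them and $[L,S\setminus K]$ covers none. In the second case the roles are reversed. ∎

**Proof of Theorem 8.** There are at most $d2^d$ factors and $d^22^d$ exchanges, so forward propagation gives the upper bound.

For hardness, we reduce from the truth of a quantified Boolean formula with variables $x_1,\dots,x_n$ and a matrix in conjunctive normal form. This problem is PSPACE-complete (Stockmeyer and Meyer, 1973).

*An auxiliary diagram.* Let $\Lambda$ be the set of literals. We form an acyclic diagram whose arcs $e$ carry labels $\Lambda_e\subseteq\Lambda$.

- An arc $e_0$ with label $\Lambda$ goes from a node $p_0$ to a node $p_1$.
- If $x_i$ is existential, two parallel arcs go from $p_i$ to $p_{i+1}$, with labels $\Lambda\setminus\{x_i\}$ and $\Lambda\setminus\{\bar x_i\}$.
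- If $x_i$ is universal, these two arcs start instead at two new nodes, each reached from $p_i$ by an arc with label $\Lambda$. We then call $p_i$ *conjunctive*.

Let $e$ enter a node $p$, and let $\lambda\subseteq\Lambda_e$. If $p=p_{n+1}$, the pair $(e,\lambda)$ is *true* when $\lambda$ meets every clause. If $p$ is conjunctive, it is true when $(f,\lambda)$ is true for both arcs $f$ leaving $p$. Otherwise it is true when $(f,\lambda\cap\Lambda_f)$ is true for some arc $f$ leaving $p$. The formula is true exactly when $(e_0,\Lambda)$ is true.

*The SCG.* For each arc $e$, take a bidirected star with centre $r_e$. Its leaves are $a_e,b_e,c_e$ and a copy of each literal in $\Lambda_e$.

Add a final gadget, indexed by a symbol $*$ that we regard as leaving $p_{n+1}$. Its first layer is $\{a_*\}$. There follows one layer per clause, with fresh copies of the literals of that clause. The last layer is $\{c_*\}$. Consecutive layers are completely joined by bidirected edges.

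Let $B_\ell$ be the set of all copies of the literal $\ell$, and let
$$M_p=\{b_e:e\text{ enters }p\}\cup\{a_f:f\text{ leaves }p\}.$$
Make each of these sets strongly connected by a path of two-cycles. Put $Y=a_{e_0}$ and $X=c_{e_0}$. The remaining directed edges are:

- $b_e\to a_e$ for each arc $e$;
- an edge into $Y$ from $X$ and from each literal copy in the star of $e_0$;
- $r_e\to c_f\to c_g\to a_g$, if $e$ enters a conjunctive node whose outgoing arcs are $f,g$ in a fixed order;
- $r_e\to c_f\to a_f$, if $e$ enters any other node and $f$ leaves it.

The blocks are the sets $B_\ell$ and $M_p$ and the remaining singletons. All cycles have length two.

Let $\Delta_e(\lambda)$ consist of $r_e,b_e,c_e$ and the copies in the star of $e$ of the literals in $\lambda\cap\Lambda_e$. We prove the following claim by induction, starting from the last arcs:

> If $(e,\lambda)$ is false, then $[\{r_e\},\Delta_e(\lambda)]\in\mathcal R$. If it is true, then $\{r_e\}$ is stuck in $\Delta_e(\lambda)$.

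Let $e$ enter $p$.

*False case.* Let $A_p$ consist of the blocks $B_\ell$ with $\ell\in\lambda$, all vertices $r_f$ and $c_f$, and the blocks $M_{p'}$ with $p'$ reachable from $p$, including $p$. This set is ancestral and has $M_p$ as a sink.

The tail of the initial factor $[M_p,A_p]$ is the union of $M_p$ and the sets $\Delta_f(\lambda)$ for the arcs $f$ entering or leaving $p$. If $p=p_{n+1}$, it also contains part of the final gadget. It does not contain $c_*$, because $\lambda$ misses a clause.

If $f$ leaves $p\ne p_{n+1}$ and $(f,\lambda\cap\Lambda_f)$ is false, induction supplies the premise for exchanging $\{r_f\}$ with $M_p$ in the current tail. This removes all of $\Delta_f(\lambda)$ from the tail. Do this for every such $f$.

A child of $r_e$ can now remain only if $p$ is conjunctive, $(f,\lambda)$ is true and $(g,\lambda)$ is false. In that case $c_g$ has been removed, so $\{c_f\}$ is a sink of the tail. If $f$ enters $p'$, the factor $[\{c_f\},\Delta_f(\lambda)]=[\{c_f\},A_{p'}\setminus\{c_g\}]$ is initial. One more exchange removes $c_f$.

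We have obtained $[M_p,T]\in\mathcal R$, where $T$ contains no child of $r_e$ and meets the star of $e$ in $\Delta_e(\lambda)$. The factor $[\{r_e\},T\setminus M_p]$ has tail $\Delta_e(\lambda)\setminus\{b_e\}$. It is initial, as one sees by taking the ancestors of this tail. Exchanging $\{r_e\}$ and $M_p$ in $T$ gives $[\{r_e\},\Delta_e(\lambda)]$.

*True case.* Put $C_1=\Delta_e(\lambda')\setminus\{c_e\}$, and choose $\lambda'\subseteq\lambda$ and the other sets as follows.

- If $p=p_{n+1}$, let $C_2$ be a bidirected path from $a_*$ to $c_*$ through copies of literals in $\lambda$, and let $\lambda'$ be the set of literals used.
- If $p$ is conjunctive, let $\lambda'=\lambda$, $C_2=\Delta_f(\lambda)\cup\{a_f\}$ and $C_3=\Delta_g(\lambda)\cup\{a_g\}$.
- Otherwise, choose $f$ leaving $p$ with $(f,\lambda\cap\Lambda_f)$ true. Let $\lambda'=\lambda\cap\Lambda_f$ and $C_2=\Delta_f(\lambda')\cup\{a_f\}$.

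The block $M_p$ and the blocks $B_\ell$ with $\ell\in\lambda'$ meet all these sets. The centres $r_f$ and $r_g$, when present, are stuck in their union by induction. Every other block meeting the union has a child in the union outside itself.

Lemma 18 therefore applies. A factor $[\{r_e\},S]$ with $S\supseteq\Delta_e(\lambda)$ covers $C_1$ but not $C_2$, so it is not in $\mathcal R$. This proves the claim.

*Conclusion.* Let $C$ be the star of $e_0$. The factor $[\{Y\},C]$ is initial. If the formula is false, exchanging $\{r_{e_0}\}$ and $\{Y\}$ in $C$ gives $[\{Y\},\{Y\}]$.

If the formula is true, every block other than $\{Y\}$ that meets $C$ is stuck in $C$. Lemma 18, applied to $\{Y\}$ and $C$, shows that $[\{Y\},\{Y\}]\notin\mathcal R$.

By Theorem 6, the effect is identifiable exactly when the formula is false. Since PSPACE is closed under complement, the result follows. ∎

### A.4 The natural effect

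**Proof of Theorem 11.** *Necessity.* Regard a mixed term as an ordinary term with $X_{t-\gamma}$ added to its intervention set, and take traces on $\mathcal H_\gamma$.

The trace $\tau$ of a transferable term is $\mathcal R(\mathcal H_\gamma)$-good by Lemma 16. The separated copy of $X_{t-\gamma}$ has no child $v\in T_\tau$. Otherwise the edge into $v$, followed by $\omega_\tau(v)$, would be admissible, and Lemma 15 and Property 2 would contradict the separation.

The factors that make $\tau$ good have their tails in $T_\tau$, so they are one-sided. Thus $\tau$ is $\mathcal R^*$-good. By Lemma 16, every derivable mixed term has an $\mathcal R^*$-good trace. For $P^*(Y_t)$, this says that $\mathcal R^*$ builds $W^*$.

*Sufficiency.* Let $\rho$ send all times before $t-\gamma$ to $t-\gamma-1$, send all times strictly between $t-\gamma$ and $t$ to $t-\gamma+1$, and fix $t-\gamma$ and $t$. This map is monotone. It can increase a lag only inside $[t-\gamma,t]$, where all lags are at most $\gamma_{max}$. So Lemma 17 applies. The vertices $X_{t-\gamma}$ and $Y_t$ are their own only preimages.

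Let $(K,T)\in\mathcal R(\mathcal H_\gamma)$ be one-sided. Then $q[K,T]$ is derivable and intervenes on $X_{t-\gamma}$. One copy of $X_{t-\gamma}$ has no child in $\tilde T$. Once the intervened vertices are deleted, all children of that copy are later than $t$, so it is separated from $\tilde K$ by $\tilde T\setminus\tilde K$. The mixed version of $q[K,T]$ is therefore transferable.

In an exchange, both the premises and the conclusions have tails with union $\mathrm{Dis}(K\cup L,S)$, and we may replace $S$ by this union. So all exchanges that generate $\mathcal R^*$ can be performed in sets avoiding $X_{t-\gamma}$.

By Lemma 17(a), the mixed term $P^*_{\tilde W^*}(\tilde W^*)$ is derivable. The set $\tilde W^*$ is ancestral in $\mathbb V_{\le t}\setminus\{X_{t-\gamma}\}$. Marginalization and (2) give $P^*(Y_t)$. ∎

**Proof of Proposition 12.** *Sufficiency.* Let $A$ be the set of ancestors of $Y_t$ in $\mathcal H_\gamma$, and let $D=\mathrm{Dis}(X_{t-\gamma},A)$. A child $Z_s$ of $X_{t-\gamma}$ in $D$ would violate Condition 1 if $Z\ne X$, and Condition 3 if $Z=X$.

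Now consider a child $Z_s\ne Y_t$ of $X_{t-\gamma}$ in $\mathrm{Dis}(Y_t,A)$. It would violate Condition 2 if $Z\notin\{X,Y\}$, and Condition 1 if $Z=X\ne Y$. If $Z=Y$, then $t-\gamma\le s<t$ and $Y_s$ is an ancestor of $Y_t$. Since $\{Y\}$ is a block, this requires $Y\to Y$, which violates Condition 3. So neither kind of child exists.

The vertices of $D$ are singleton blocks. By Lemma 14(d), $\mathcal R(\mathcal H_\gamma)$ builds $D$ and $A\setminus D$. Since $D\setminus\{X_{t-\gamma}\}$ is ancestral in $D$, it is built as well. By (d) again, $A\setminus\{X_{t-\gamma}\}$ is built, and by (b) so is its ancestral subset $W^*$.

Let $[K,S]$ be a factor used to build $W^*$. We may list $\{Y_t\}$ last, so its tail contains $Y_t$ only if $K=\{Y_t\}$. In that case the tail lies in $\mathrm{Dis}(Y_t,A)$. All these factors are therefore one-sided, and Theorem 11 applies.

*Ambiguity.* Suppose that a condition fails, and let $H=\mathrm{An}(Y_t,\mathbb V\setminus\{X_{t-\gamma}\})$ in $\mathcal U$. We first find a bidirected path $v_0\leftrightarrow\dots\leftrightarrow v_k$, with $k\ge1$, such that $v_0\in\{X_{t-\gamma},Y_t\}$, the vertices $v_1,\dots,v_k$ lie in $H$, and $v_k$ is a child of $X_{t-\gamma}$.

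Let $s=t$ if $\gamma\ge1$, and $s=t-1$ if $\gamma=0$. Then $Z_s\in H$ for every $Z\in\mathbb A\setminus\{Y\}$: follow a directed path to $Y$ at time $s$, and end its last edge at $Y_t$. Also $Z_t\in H$ for every child $Z\in\mathbb A\setminus\{X\}$ of $X$, since no directed path leads from $Z$ back to $X$.

If Condition 1 or 2 fails, take a shortest bidirected path that witnesses this. Its interior avoids $Y$. Start it at $X_{t-\gamma}$ or at $Y_t$ respectively, put its interior at time $s$, and end it at time $t$.

If Condition 3 fails at $X$, use $X_{t-\gamma}\leftrightarrow X_t$ or $X_{t-\gamma}\leftrightarrow Z_t\leftrightarrow X_t$. If it fails at $Y\ne X$, use $Y_t\leftrightarrow Y_{t-1}$ or $Y_t\leftrightarrow Z_t\leftrightarrow Y_{t-1}$.

Put independent fair bits $u_1,\dots,u_k$ on the edges of the path. Consider the parity model on $H$ in which $\xi_v$ is the sum of the bits at $v$ and an independent $\varepsilon_v\sim\mathrm{Bernoulli}(1/4)$. The sum $\varepsilon=\sum_v\varepsilon_v$ equals 1 with some probability $\eta<1/2$. The noise makes all the observational distributions below positive.

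Suppose that $v_0=Y_t$. The model just described has natural effect $0$. In a second model, add $X_{t-\gamma}$ to $\xi_{v_0}$ and to $\xi_{v_k}$. The substitution $u_i\mapsto u_i+X_{t-\gamma}$ shows that the observational distributions agree. In the second model, $Y_t=1+\varepsilon$ in the mixed regime and $Y_t=\varepsilon$ under $do(X_{t-\gamma}=0)$. Its natural effect is $1-2\eta\ne0$.

Suppose that $v_0=X_{t-\gamma}$, and set $X_{t-\gamma}=u_1$. In the first model, remove $u_1$ from $\xi_{v_1}$. In the second, keep it and add $X_{t-\gamma}$ to $\xi_{v_k}$. The substitution $u_i\mapsto u_i+u_1$ for $i\ge2$ shows that the observational distributions agree. Under $do(X_{t-\gamma}=0)$, the two models give $Y_t=\varepsilon$ and $Y_t=\varepsilon+u_1$. After switching, their natural effects are $1/2-\eta$ and $0$. ∎

**Proof of Proposition 13.** Without bidirected edges, every factor has the form $(K,K)$ and is initial, and exchanges produce nothing new. By Theorem 11, the effect is identifiable exactly when $W^*$ avoids the block of $X_{t-\gamma}$ and the block of $Y_t$ contains no other child of $X_{t-\gamma}$.

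For $\gamma=0$, the first requirement is Condition 2. For $\gamma\ge1$, let $Z\ne X$ lie in the block of $X$. Then $Z$ has a child $Z'$ in that block, and $Z_{t-\gamma}\to Z'_t\to\dots\to Y_t$ shows that $Z_{t-\gamma}\in W^*$. So the first requirement is again Condition 2. Given Condition 2, the second requirement is Condition 1. ∎
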